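# Individual Iterates with Optimal Rates at Every Horizon and Every Confidence Level

Claude

*Autonomous unpublished manuscript*

## Abstract

The iterates of stochastic composite mirror descent (SCMD) inherit structure, such as sparsity, from the regularizer, and averaging can lose it. Lei, Yang, Tang and Zhou proposed a rule for selecting one iterate and stated optimal rates in expectation. We show that their rule can lose a factor $\log T$ for general convex losses, and we replace it by a deterministic online tournament. With standard step sizes and probability $1-\delta$, the selected iterate has error $O(\sqrt{\log(1/\delta)/T})$ for convex problems and $O(\log(1/\delta)/T)$ for strongly convex problems. Both rates are optimal, neither $T$ nor $\delta$ is an input, and the average cost is a constant number of loss evaluations per step. We also prove that a uniformly random iterate has exponential tails with no factor $\log T$. This is optimal for strongly convex problems, but not for convex ones.

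## 1 Introduction

Stochastic gradient descent (SGD) processes one example per step, which makes it suitable for large and streaming data. SCMD [4] extends it with a mirror map, which adapts to the geometry of the problem, and a proximal step, which preserves the effect of a regularizer.

For non-smooth problems, averages of the iterates achieve the optimal high-probability rates $\sqrt{\log(1/\delta)/T}$ and $\log(1/\delta)/T$ in the convex and strongly convex cases [17, 9]. An average of sparse vectors, however, may be dense. The last iterate avoids this drawback at the price of a logarithm. Under predetermined step sizes that do not depend on $T$, its best expected rates are $\sqrt{\log T/T}$ [12] and $\log T/T$ [3]. Lei et al. [14] therefore proposed to keep the standard step sizes and select an iterate. Can a selected iterate match averaging at every horizon and every confidence level?

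We prove that it can. Our contributions are as follows.

- A deterministic tournament attains both optimal high-probability rates without knowing $T$ or $\delta$ (Theorems 1 and 5). To our knowledge, no earlier result gives the convex rate for an individual iterate at all confidence levels at once, even with $T$ known.
- With longer matches, the tournament attains the expected rates stated in [14, Theorems 1 and 6] under weaker assumptions. In particular, the mirror map need not be smooth (Theorems 2 and 6).
- We determine the tail of a uniformly random iterate, which needs no loss evaluations (Theorems 3 and 5).
- We identify a gap in the analysis of [14] and show that its rule can have error of order $\log T/\sqrt T$ (Theorem 4).

Section 2 describes the algorithms and the ideas behind them. Sections 3 and 4 contain the results and related work, and Section 5 concludes. All proofs are in the appendices.

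## 2 Algorithms with Motivations

### 2.1 Background

Let $z_1,z_2,\dots$ be i.i.d. examples. We minimize
$$\phi(w)=F(w)+r(w),\qquad F(w)=\mathbb E_z[f(w,z)].$$
Each $f(\cdot,z):\mathbb R^d\to\mathbb R$ is convex, $F$ is finite, and $r:\mathbb R^d\to[0,\infty]$ is closed and convex with domain $\mathcal W$. We assume that a minimizer $w^*$ exists. Fix a measurable choice of subgradients $f'(w,z)$, and put $F'(w)=\mathbb E_z[f'(w,z)]$.

The mirror map $\Psi$ is differentiable and, after rescaling, $1$-strongly convex with respect to a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. Thus
$$D_\Psi(w,v):=\Psi(w)-\Psi(v)-\langle\nabla\Psi(v),w-v\rangle\ge\tfrac12\|w-v\|^2 .$$
Starting from $w_1\in\mathcal W$, SCMD sets $g_t=f'(w_t,z_t)$ and
$$w_{t+1}=\arg\min_w\ D_\Psi(w,w_t)+\eta_t\big(\langle g_t,w\rangle+r(w)\big).\tag{2.1}$$
We write $\varepsilon(w)=\phi(w)-\phi(w^*)$, $\varepsilon_t=\varepsilon(w_t)$ and $D_t=D_\Psi(w^*,w_t)$.

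### 2.2 Algorithms

Both algorithms run alongside (2.1) and leave it unchanged. For each $N=2^K$ with $K\ge1$, *epoch* $N$ selects one of $w_{N+1},\dots,w_{2N}$. The *score* of $u$ on a set of examples is the average of $f(u,z)+r(u)$ over that set. Ties go to the later iterate.

**Algorithm 1: Tournament selection in epoch $N$.**

*Input:* $\gamma\in\{-2,3\}$ and $\rho\in(0,\infty]$. For $1\le k\le K$, set
$$m_k=\min\{k,K-k+1\},\qquad n_k=\lceil2^km_k^\gamma\rceil .$$

1. The entrants are $u_{0,i}=w_{N+i}$ for $1\le i\le N$.
2. For $1\le k\le K$ and $1\le i\le2^{K-k}$, match $(k,i)$ compares $u_{k-1,2i-1}$ with $u_{k-1,2i}$. It uses the $n_k$ consecutive examples starting at index $s_{k,i}=N+i2^k+\sum_{l<k}n_l$. The contestant with the lower score becomes $u_{k,i}$.
3. Let $d_{k,i}$ be the distance between these contestants. If $\sum_{i'\le i}d_{k,i'}^2>\rho^22^{(K-k)/2}$, the match is *flagged*, and both contestants are also saved as finalists.
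4. Add $u_{K,1}$ to the finalists. If it is the only one, return it. Otherwise return the finalist with the lowest score on the $N$ examples following the last match.

**Algorithm 2: Random selection in epoch $N$.** Draw $\tau$ uniformly from $\{N+1,\dots,2N\}$, independently of the data, and return $w_\tau$.

Algorithm 2 is the classical random-iterate rule arranged in epochs. Only its analysis is new.

In Algorithm 1, the contestants and the flag of match $(k,i)$ are determined before example $s_{k,i}$ arrives. Moreover, $\sum_kn_k\le2N$ for $\gamma=-2$, and $\sum_kn_k\le52N$ for $\gamma=3$. An epoch therefore ends by time $\kappa N$, with $\kappa=5$ and $\kappa=55$, respectively. We also take $\kappa=5$ for Algorithm 2. After $T\ge2\kappa$ examples, the **output $\hat w_T$** is the result of the largest epoch with $\kappa N\le T$. In particular, $N>T/(2\kappa)$.

**Remark 1 (cost).** For $\gamma=-2$, the matches of an epoch use $2\sum_k2^{K-k}n_k\le9N$ loss evaluations. Matches in the same round do not overlap, so $O(\log T)$ iterates are stored besides the finalists. For $\gamma=3$, both the stored iterates and the evaluations per step number $O(\log^4T)$. When $\rho=\infty$ there is no final.

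### 2.3 Motivation

In the convex case, the rule of [14] averages the first $T$ iterates to form $\bar w_T$. It returns $w_{T^*}$, where $T^*$ is the last $t\in[T,2T-1]$ satisfying
$$D_\Psi(\bar w_T,w_t)-D_\Psi(\bar w_T,w_{t+1})\le T^{-1}D_\Psi(\bar w_T,w_T).\tag{2.2}$$
Its analysis substitutes $t=T^*$ into an inequality that holds in expectation for each deterministic $t$; see [14, (B.5)]. Since the event $\{T^*=t\}$ depends on $z_t$ and on later examples, the noise at time $T^*$ need not have mean zero. We avoid this difficulty by comparing iterates only on examples that arrive after the contestants are fixed.

Our matches are too short to identify the better contestant reliably. For the analysis it is enough that each match does almost as well as a fair coin, because a tournament of fair coins returns a uniformly random entrant. Suppose the loss difference is bounded by $b$. The noise in a match of length $n$ has size $b/\sqrt n$, but its mean and median differ by only $O(b/n)$. A match therefore loses only $O(b/n)$ relative to a fair coin.

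With step size $\eta$, iterates $2^k$ steps apart are typically at distance $O(\eta2^{k/2})$. The total loss over all rounds is then of order $\eta\sum_k2^{k/2}/n_k=O(\eta)$. The final covers the rare trajectories that move much farther.

For Algorithm 2, we compare $w_t$ with the most recent iterate whose error was below a level $\lambda$. This bounds the total excess above $\lambda$ by $O(\eta)$ times the time spent above $\lambda$, which forces exponential tails.

## 3 Optimal Convergence Rates

We use one of two conditions on the loss. The first bounds the subgradients:
$$\|f'(w,z)\|_*\le G\qquad\text{for all }w\in\mathcal W\text{ and all }z.\tag{3.1}$$
The second is the self-bounding condition of [14], with $A,B>0$:
$$f\ge0,\qquad\|f'(w,z)\|_*^2\le Af(w,z)+B\qquad\text{for all }w\in\mathbb R^d\text{ and all }z.\tag{3.2}$$
No growth condition is imposed on $r$. Let $\sigma_F,\sigma_r\ge0$ satisfy, for all $w,v\in\mathcal W$ and $r'\in\partial r(v)$,
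$$\begin{aligned}F(w)&\ge F(v)+\langle F'(v),w-v\rangle+\sigma_FD_\Psi(w,v),\\ r(w)&\ge r(v)+\langle r',w-v\rangle+\sigma_rD_\Psi(w,v).\end{aligned}\tag{3.3}$$
Put $\sigma=\sigma_F+\sigma_r$. Throughout, $\delta\in(0,1)$ and $L=\log(e/\delta)$. The letters $C$ and $c$ denote positive universal constants, which may change between occurrences.

### 3.1 Convex objectives

Our main result for convex objectives is the following. The results of this subsection are proved in Appendix B.

**Theorem 1.** *Assume (3.1) and $D_\Psi(w^*,w)\le D$ for all $w\in\mathcal W$. Run Algorithm 1 with $\eta_t=\mu/\sqrt t$, $\gamma=-2$ and $\rho^2=D+\mu^2G^2$. For every $T\ge10$ and every $\delta$, with probability at least $1-\delta$,*
$$\phi(\hat w_T)-\phi(w^*)\le C\Big(\frac D\mu+\mu G^2\Big)\sqrt{\frac{\log(e/\delta)}T}.$$
*In expectation, at most $CT$ loss evaluations are made up to time $T$, and at most $C\log T$ iterates are stored at that time.*

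The choice $\mu=\sqrt D/G$ gives $CG\sqrt{DL/T}$. Since the algorithm does not depend on $\delta$, integrating the tail also gives the optimal expected rate. That rate holds without bounded subgradients as well.

**Theorem 2.** *Assume (3.2) and $\mathbb E[D_t]\le D$ for all $t$. Run Algorithm 1 with $\gamma=3$, $\rho=\infty$ and $\eta_t=\mu/\sqrt t$, where $\mu\le1/(2A)$. For $T\ge440$,*
$$\mathbb E[\varepsilon(\hat w_T)]\le\frac C{\sqrt T}\Big(\frac D\mu+\mu\big(A\phi(w^*)+B\big)\Big).$$

Compared with [14, Theorem 1], this drops the assumptions on $D_\Psi(\bar w_T,w_T)$ and on the subgradients of $r$.

The next theorem shows that random selection has exponential tails, and that reaching the rate of Theorem 1 requires looking at the data.

**Theorem 3.** *(a) Under the assumptions and step sizes of Theorem 1, for $T\ge10$, Algorithm 2 satisfies $\varepsilon(\hat w_T)\le C(D/\mu+\mu G^2L)/\sqrt T$ with probability at least $1-\delta$.*

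*(b) There is such a problem with $d=G=D=\mu=1$ on which every index $\tau\in\{1,\dots,T\}$ independent of the data satisfies*
$$\Pr\big[\varepsilon(w_\tau)\ge\ell/(2\sqrt T)\big]\ge4^{-\ell}\qquad\text{for all integers }1\le\ell\le\sqrt T.$$

Finally, rule (2.2) can be suboptimal even at constant confidence.

**Theorem 4.** *Let $\Psi=\frac12\|\cdot\|_2^2$ and $\eta_t=1/\sqrt t$, and let $r$ be the indicator function of the unit ball. For every sufficiently large $T$, there is a problem in $\mathbb R^T$ with nonnegative, convex, $\sqrt2$-Lipschitz losses on which rule (2.2) satisfies*
$$\Pr\big[\varepsilon(w_{T^*})\ge c\log T/\sqrt T\big]\ge1/5.$$

Hence the bound of [14, Theorem 1] fails for general convex losses. That paper introduces its problem through losses of the form $\ell(\langle w,x\rangle,y)$. Our example is not of this form, but the proofs in [14] make no use of it.

### 3.2 Strongly convex objectives

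In the next two theorems, $\sigma>0$ and $\eta_t=2/(\sigma t+2\sigma_F)$, as in [14]. The proofs for this subsection are in Appendix C.

**Theorem 5.** *Let $T\ge10$. Let $\hat w_T$ be produced either by Algorithm 1 with $\gamma=-2$ and $\rho=\infty$, or by Algorithm 2.*

*(a) Under (3.1), for every $\delta$, with probability at least $1-\delta$,*
$$\phi(\hat w_T)-\phi(w^*)\le C\Big(\frac{\sigma D_1}{T^2}+\frac{G^2\log(e/\delta)}{\sigma T}\Big).$$

*(b) Assume (3.2) and $M_*:=\sup_zf(w^*,z)<\infty$. If $L\le T/\log^2T$, then $\varepsilon(\hat w_T)\le\widetilde CL/T$ with probability at least $1-\delta$. Here $\widetilde C$ depends only on $A,B,\sigma,D_1,M_*$ and $r(w^*)$.*

**Theorem 6.** *Assume (3.2), and run Algorithm 1 with $\gamma=3$ and $\rho=\infty$. For $T\ge110\max\{1,16A/\sigma\}$, we have $\mathbb E[\varepsilon(\hat w_T)]\le\widetilde C/T$, where $\widetilde C$ depends only on $A,B,\sigma,D_1$ and $\phi(w^*)$.*

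Unlike [14, Theorem 6], these results do not require $\Psi$ to be smooth. They therefore allow $\Psi=\|\cdot\|_p^2/(2(p-1))$ with $1<p<2$.

For completeness, we record the standard lower bounds showing that Theorems 1 and 5(a) are optimal in both $T$ and $\delta$.

**Theorem 7.** *Let $e^{-T/2}\le\delta<1/4$ and $\alpha=\sqrt{\log(1/(4\delta))/(3T)}$. Take $\mathcal W=[-1,1]$, $\Psi(w)=w^2/2$ and $G=2$. For every estimator based on $T$ examples, some convex problem gives error at least $\alpha$ with probability at least $\delta$. Likewise, some problem with $\sigma=1$ gives error at least $\alpha^2/2$ with probability at least $\delta$.*

## 4 Discussions

We compare our results with other ways of forming an output.

Averaging attains the optimal deviations under bounded subgradients [17, 9]. Lei and Tang [13] obtained high-probability bounds under the self-bounding condition, up to logarithmic factors. We use their idea of starting from a crude pathwise bound on the iterates. Recent work also chooses the averaging weights from loss estimates [1].

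With standard step sizes, the last iterate loses a factor $\log T$ [18, 8]. Jain et al. [10] removed this factor with step sizes that depend on $T$, and Liu and Zhou [16] treated composite mirror descent. For a step size chosen independently of $\delta$, the convex bounds in both papers are linear in $\log(1/\delta)$. The square root is obtained by tuning the step size to one value of $\delta$. Restarting such schedules with doubling horizons gives an output at every time, but it changes the trajectory and retains this dependence on $\delta$. Theorem 1 holds for all $\delta$ along the standard trajectory. On the other hand, [16] allows sub-Gaussian noise and unbounded domains, which Theorem 1 does not.

A random iterate is optimal in expectation. Markov's inequality gives a tail bound with a factor $1/\delta$, and last-iterate bounds [8, 16] give one with a factor $\log T\log(1/\delta)$. Theorems 3 and 5 reduce this factor to $\log(1/\delta)$. The proof is in the spirit of the John–Nirenberg inequality [11].

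Selection by validation is also classical. Cesa-Bianchi et al. [2] test every online hypothesis on later examples, using order $T^2$ evaluations and incurring a term $\sqrt{\log(T/\delta)/T}$. Ghadimi and Lan [7] validate order $\log(1/\delta)$ randomly produced candidates for a prescribed $\delta$. Knockout tournaments have been used for noisy maximum finding [6, 5], with matches long enough to be reliable. Our matches use a constant number of examples on average, which is made possible by the mean–median bound and the geometry of the trajectory.

Three further ingredients come from earlier work. The use of a past iterate as a comparator is from [20, 18]. The control of a martingale by the quantity it bounds follows [8, 15]. The function in Theorem 4 adapts the constructions in [8, 12].

## 5 Conclusion

An individual iterate of unmodified SCMD can be selected deterministically and online so that it matches the optimal high-probability rates of averaging. For strongly convex objectives, a random iterate already achieves this. Our results are theoretical, and the constants have not been optimized. Algorithm 1 uses loss values and logarithmic storage. Whether a deterministic rule can attain these rates from the trajectory alone remains open.

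## References

[1] A. Bhaskara, A. Cutkosky, R. Kumar, and M. Purohit. Adaptive weighted averaging. arXiv:2606.12763, 2026.

[2] N. Cesa-Bianchi, A. Conconi, and C. Gentile. On the generalization ability of on-line learning algorithms. *IEEE Transactions on Information Theory*, 2004.

[3] F. de Feo. Optimal last-iterate rates for strongly convex stochastic gradient descent. arXiv:2612.41420, 2026.

[4] J. Duchi, S. Shalev-Shwartz, Y. Singer, and A. Tewari. Composite objective mirror descent. *COLT*, 2010.

[5] M. Falahatgar, A. Orlitsky, V. Pichapati, and A. T. Suresh. Maximum selection and ranking under noisy comparisons. *ICML*, 2017.

[6] U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 1994.

[7] S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.

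[8] N. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. *COLT*, 2019.

[9] N. Harvey, C. Liaw, and S. Randhawa. Simple and optimal high-probability bounds for strongly-convex stochastic gradient descent. arXiv:1909.00843, 2019.

[10] P. Jain, D. Nagaraj, and P. Netrapalli. Making the last iterate of SGD information theoretically optimal. *COLT*, 2019.

[11] F. John and L. Nirenberg. On functions of bounded mean oscillation. *Communications on Pure and Applied Mathematics*, 1961.

[12] G. Kornowski and O. Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870, 2026.

[13] Y. Lei and K. Tang. Stochastic composite mirror descent: Optimal bounds with high probabilities. *NeurIPS*, 2018.

[14] Y. Lei, P. Yang, K. Tang, and D.-X. Zhou. Optimal stochastic and online learning with individual iterates. *NeurIPS*, 2019.

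[15] Z. Liu, T. D. Nguyen, T. H. Nguyen, A. Ene, and H. L. Nguyen. High probability convergence of stochastic gradient methods. *ICML*, 2023.

[16] Z. Liu and Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. *ICLR*, 2024; extended version arXiv:2312.08531.

[17] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 2009.

[18] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.

[19] I. Shevtsova. On the absolute constants in the Berry–Esseen type inequalities for identically distributed summands. arXiv:1111.6554, 2011.

[20] T. Zhang. Solving large scale linear prediction problems using stochastic gradient descent algorithms. *ICML*, 2004.

## A Motivation of Algorithms

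This appendix makes Section 2.3 rigorous. Let $\mathcal F_t$ be generated by $z_1,\dots,z_t$, so that $w_t$ is $\mathcal F_{t-1}$-measurable. Put
$$\xi_t=g_t-F'(w_t),\qquad\beta_t=\|g_t\|_*^2+\|F'(w_{t+1})\|_*^2 .$$

### A.1 Basic inequalities

**Lemma A.1.** *For every $w\in\mathcal W$,*
$$\begin{aligned}&\eta_t\big(\varepsilon_{t+1}-\varepsilon(w)\big)+(1+\sigma_r\eta_t)D_\Psi(w,w_{t+1})\\&\qquad\le(1-\sigma_F\eta_t)D_\Psi(w,w_t)+\eta_t\langle\xi_t,w-w_t\rangle+\eta_t^2\beta_t.\end{aligned}\tag{A.1}$$

*Proof.* Let $x=\|w_{t+1}-w_t\|$. Optimality in (2.1), the three-point identity and (3.3) give
$$\eta_t\big(\langle g_t,w_{t+1}-w\rangle+r(w_{t+1})-r(w)\big)+(1+\sigma_r\eta_t)D_\Psi(w,w_{t+1})\le D_\Psi(w,w_t)-\tfrac12x^2.\tag{A.2}$$
By (3.3),
$$\langle g_t,w_{t+1}-w\rangle\ge F(w_t)-F(w)+\sigma_FD_\Psi(w,w_t)-\langle\xi_t,w-w_t\rangle-\|g_t\|_*x.$$
Also $F(w_t)\ge F(w_{t+1})-\|F'(w_{t+1})\|_*x$. Substitute both bounds into (A.2) and use $\eta_t(\|g_t\|_*+\|F'(w_{t+1})\|_*)x-x^2/2\le\eta_t^2\beta_t$. ∎

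Taking $w=w^*$ in (A.2), and using the convexity of $f(\cdot,z_t)$ and $r\ge0$, also gives
$$D_{t+1}\le D_t+\eta_t\big(f(w^*,z_t)+r(w^*)-f(w_t,z_t)\big)+\tfrac12\eta_t^2\|g_t\|_*^2.\tag{A.3}$$
Under (3.2), differentiation along segments shows that $\sqrt{Af(\cdot,z)+B}$ is $(A/2)$-Lipschitz. Hence
$$\|f'(w_t,z)\|_*^2\le Af(w_t,z)+B\le2\big(Af(w^*,z)+B\big)+A^2D_t.\tag{A.4}$$
In this case, induction using (A.3) and (A.4) shows that $D_t$ and $\beta_t$ are integrable. By (A.1), so is $\varepsilon_t$.

**Lemma A.2.** *Let $Y_t,c_t\ge0$ be $\mathcal F_{t-1}$-measurable, and let $\zeta_t$ be martingale differences with $\zeta_t^2\le c_tY_t$. Fix times $s<b$ and a constant $V>0$. There is a variable $Z\ge0$ with $\Pr[Z>x]\le e^{-x}$ and the following property. Whenever*
$$\sum_{l=s}^{b-1}c_l\le V\qquad\text{and}\qquad Y_t\le U+\sum_{l=s}^{t-1}\zeta_l\quad\text{for all }t\in[s,b],$$
*we have $\max_{s\le t\le b}Y_t\le2U+2VZ$.*

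*Proof.* Set $Z=\max_{s\le t\le b}\sum_{l=s}^{t-1}\big(\zeta_l/V-c_lY_l/(2V^2)\big)$. By Hoeffding's lemma, the exponentials of these sums form a supermartingale. Ville's inequality gives the tail bound. Under the stated conditions, $\max Y_t\le U+VZ+\frac12\max Y_t$. ∎

### A.2 Blocks and matches

Fix an epoch $N=2^K$. For the rest of this appendix, the step sizes are non-increasing and satisfy $\eta_{N/2}\le4\eta$, where $\eta:=\eta_{2N}$. Both schedules in Section 3 have these properties.

In round $k$ we write $j=K-k$. The contestants of match $(k,i)$ have indices in the block $I_{k,i}=(N+(i-1)2^k,\,N+i2^k]$. Therefore
$$\sum_id_{k,i}^2\le Q_k:=\sum_{i=1}^{2^j}\max_{t,t'\in I_{k,i}}\|w_t-w_{t'}\|^2.$$
Let $G_t$ be an $\mathcal F_{t-1}$-measurable upper bound on $\sup_z\|f'(w_t,z)\|_*$. For constants $\Delta,G>0$, define the event
$$E=\{D_{N/2}\le\Delta,\ \ G_t\le G\text{ for all }t\in[N/2,2N]\}.$$

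**Lemma A.3.** *There are variables $Z_0,\dots,Z_K\ge0$ with $\mathbb E e^{Z_k/2}\le2$ such that, on $E$,*
$$\eta\sum_{N/2<t\le2N}\varepsilon_t\le C\big(\Delta+N\eta^2G^2(1+Z_0)\big),\qquad Q_k\le C\big(\Delta+N\eta^2G^2(1+Z_k)\big).$$

*Proof.* Fix $N/2\le s<b\le2N$, and let $w$ be either $w^*$ or $w_s$. Put
$$Y_t=D_\Psi(w,w_t)+\sum_{l=s}^{t-1}\eta_l\varepsilon_{l+1},\qquad\zeta_t=\eta_t\langle\xi_t,w-w_t\rangle .$$
Then $\zeta_t^2\le8\eta_t^2G_t^2Y_t$, and (A.1) gives $Y_{t+1}\le Y_t+\eta_t\varepsilon(w)+\eta_t^2\beta_t+\zeta_t$. On $E$ we have $\beta_t\le2G^2$ for $s\le t<b$. Lemma A.2 with $V=128(b-s)\eta^2G^2$ yields, on $E$,
$$\max_{s\le t\le b}Y_t\le2D_\Psi(w,w_s)+C(b-s)\big(\eta\varepsilon(w)+\eta^2G^2(1+Z)\big),\tag{A.5}$$
where $\mathbb Ee^{Z/2}\le2$. The choice $(w,s,b)=(w^*,N/2,2N)$ proves the first claim.

Now let $I_{k,i}=(p,p+2^k]$, and call the times in $(p-2^{k-1},p]$ its *anchors*. For each anchor $s$, the squared diameter of the block is at most $8\max_{s\le t\le p+2^k}D_\Psi(w_s,w_t)$. Apply (A.5) with $w=w_s$ and $b=p+2^k$, average over the $2^{k-1}$ anchors, and sum over $i$. The anchor sets are disjoint subsets of $(N/2,2N]$, so
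$$Q_k\le C\eta\sum_{N/2<s\le2N}\varepsilon_s+CN\eta^2G^2(1+\bar Z),$$
where $\bar Z$ is an average of the variables from (A.5). Take $Z_k=(Z_0+\bar Z)/2$. Jensen's inequality gives $\mathbb Ee^{Z_k/2}\le2$. ∎

**Lemma A.4.** *Let $u,v\in\mathcal W$ satisfy $|f(u,z)-f(v,z)|\le b$ for all $z$, and compare them on $n$ fresh examples. Fix $\theta\in(0,\infty]$, let $h=\min\{\varepsilon,\theta\}$, and put $X=h(\text{winner})-\frac12(h(u)+h(v))$. Then, for every $\lambda\ge0$,*
$$\mathbb Ee^{\lambda X}\le\exp\big(3\lambda b/n+\lambda^2b^2/n\big).$$

*Proof.* Assume that $a=\varepsilon(u)-\varepsilon(v)\ge0$. If $b=0$, then $X\le0$. If $a\le5b/n$, then $X\le a/2\le3b/n$. So suppose that $b>0$ and $y:=na>5b$.

Let $S$ be the sum of the $n$ centered differences $f(v,z)-f(u,z)$, and let $\nu^2$ be its variance. The probability $p$ that $u$ wins is at most $\Pr[S\ge y]$. We claim that $p\le1/2$. If $\nu\le y$, this follows from Cantelli's inequality. Otherwise we use the Berry–Esseen theorem, which holds with constant $1/2$ for i.i.d. summands [19]. The centered summands are bounded by $2b$, and the normal density exceeds $1/5$ on $[0,1]$. Hence
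$$p\le\frac12-\frac y{5\nu}+\frac b\nu\le\frac12 .$$

Put $s=b/\sqrt n$ and $x=\lambda(h(u)-h(v))/2\in[0,\lambda a/2]$. Then $\mathbb Ee^{\lambda X}=pe^x+(1-p)e^{-x}$. If $a\le2s$, this is at most $\cosh x\le e^{\lambda^2s^2/2}$.

If $a>2s$, Hoeffding's inequality gives $p\le e^{-a^2/(2s^2)}\le\frac12e^{-a^2/(4s^2)}$. Thus $2pe^{2x}\le e^{\lambda a-a^2/(4s^2)}\le e^{\lambda^2s^2}$. Using $e^{2x}-1\le2xe^{2x}$, we obtain
$$\mathbb Ee^{\lambda X}\le e^{-x}\big(1+2xpe^{2x}\big)\le e^{-x}(1+x)e^{\lambda^2s^2}\le e^{\lambda^2s^2}.\qquad∎$$

### A.3 Bounds for one epoch

**Proposition A.5.** *Let $\hat u$ be the result of epoch $N$, either for Algorithm 1 with $\gamma=-2$ and $\rho=\infty$, or for Algorithm 2. Then*
$$\Pr\Big[E\cap\Big\{\varepsilon(\hat u)>C\Big(\frac\Delta{\eta N}+\eta G^2L\Big)\Big\}\Big]\le\delta .$$

*Proof.* Put $S^2=\Delta+N\eta^2G^2L$, $m_0=1$ and $x_k=4m_kL$. Then $\sum_{k=0}^Ke^{-x_k}\le3\sum_{m\ge1}e^{-4mL}\le\delta/16$. Outside an event of probability $\delta/8$, all $Z_k$ are at most $2x_k$. In that case Lemma A.3 gives, on $E$,
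$$\eta\sum_{N/2<t\le2N}\varepsilon_t\le CS^2,\qquad Q_k\le Cm_kS^2\quad(1\le k\le K).\tag{A.6}$$

*Algorithm 1.* For later use, we first allow arbitrary $\rho$ and $\theta$. Let $X_{k,i}$ be the variable of Lemma A.4 for match $(k,i)$. Round $k$ changes the average of $h$ over the survivors by $2^{-j}\sum_iX_{k,i}$. Therefore
$$h(u_{K,1})\le\frac1N\sum_{N<t\le2N}\varepsilon_t+\sum_{k=1}^K2^{-j}\sum_iX_{k,i}.\tag{A.7}$$

Let $\chi_{k,i}$ indicate that the match is not flagged, and put $b_{k,i}=d_{k,i}\max_{t\in I_{k,i}}G_t$. Both are determined before the match starts. Since $n_k\le2^k$, each match in round $k$ ends before the next one starts. For any constant $\lambda_k>0$, Lemma A.4 therefore shows that
$$\exp\sum_{i'\le i}\chi_{k,i'}\Big(\lambda_kX_{k,i'}-\frac{3\lambda_kb_{k,i'}+\lambda_k^2b_{k,i'}^2}{n_k}\Big)$$
is a supermartingale in $i$. Apply Markov's inequality and $\sum_id_{k,i}\le\sqrt{2^jQ_k}$. Outside an event of probability $e^{-x_k}$, on $E$ we have
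$$2^{-j}\sum_i\chi_{k,i}X_{k,i}\le\frac{3G\sqrt{2^{-j}Q_k}}{n_k}+2^{-j}\Big(\frac{\lambda_kG^2}{n_k}\sum_i\chi_{k,i}d_{k,i}^2+\frac{x_k}{\lambda_k}\Big).\tag{A.8}$$
We combine the rounds by a union bound, so they may share examples. The definitions of $n_k$ and $m_k$ give
$$\frac{2^{-j/2}}{n_k}\le\frac{m_k^22^{-k/2}}{\sqrt N},\qquad\frac{2^{-j}}{\sqrt{n_k}}\le\frac{m_k2^{-j/2}}{\sqrt N},\qquad\sum_{k=1}^Km_k^3\big(2^{-k/2}+2^{-j/4}\big)\le C.\tag{A.9}$$

Now take $\rho=\theta=\infty$ and $\lambda_k=\sqrt{n_kL}/(GS)$. By (A.6) and (A.9), the right side of (A.8) is at most $Cm_k^3(2^{-k/2}+2^{-j/2})GS\sqrt{L/N}$. Thus (A.7) gives
$$\varepsilon(\hat u)\le\frac{CS^2}{\eta N}+CGS\sqrt{\frac LN}\le\frac{CS^2}{\eta N},$$
where the last step uses $S\ge\eta G\sqrt{NL}$. This is the required bound.

*Algorithm 2.* Choose $\lambda_0=CS^2/(\eta N)$ so that (A.6) implies $\min_{N/2<s\le N}\varepsilon_s\le\lambda_0$. For $t\in[N/2,2N]$, define the $\mathcal F_{t-1}$-measurable variable
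$$e_t=\varepsilon_t\cdot\mathbf 1\Big\{\max_{N/2\le s\le t}G_s\le G,\ \min_{N/2\le s\le t}\varepsilon_s\le\lambda_0\Big\}.$$
When $E$ and (A.6) hold, $e_t=\varepsilon_t$ for all $t\in(N,2N]$.

Fix $\lambda\ge\lambda_0$. If $e_t\le\lambda$, put $v_t=w_t$. Otherwise let $v_t$ be the most recent iterate with error at most $\lambda$, which exists by the definition of $e_t$. Put $P_t=D_\Psi(v_t,w_t)$ and $\zeta_t=\eta_t\langle\xi_t,v_t-w_t\rangle$. In both cases,
$$|\zeta_t|\le2\eta_tG\|v_t-w_t\|\le P_t+2\eta_t^2G^2.\tag{A.10}$$
We claim that
$$P_{t+1}+\eta_t(e_{t+1}-\lambda)_+\le P_t+\zeta_t+2\eta_t^2G^2\,\mathbf 1\{\max(e_t,e_{t+1})>\lambda\}.\tag{A.11}$$
There are three cases.

- If $e_{t+1}>\lambda$, then $G_t,G_{t+1}\le G$, and an error of at most $\lambda_0$ has occurred in $[N/2,t]$. Hence $e_t=\varepsilon_t$, $\varepsilon(v_t)\le\lambda$ and $v_{t+1}=v_t$. The claim follows from (A.1) with $w=v_t$.
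- If $e_{t+1}\le\lambda<e_t$, the left side is zero and (A.10) applies.
- If both are at most $\lambda$, every term is zero.

We have $e_{N/2}\le\lambda$ and $P_{N/2}=0$. Induction using (A.10) and (A.11) shows that all terms are integrable. Since $v_t$ is $\mathcal F_{t-1}$-measurable, $\mathbb E\zeta_t=0$. Define
$$p(\lambda)=\sum_{N/2<t\le2N}\Pr[e_t>\lambda],\qquad H(\lambda)=\int_\lambda^\infty p(y)\,dy,\qquad a=64\eta G^2.$$
Summing (A.11) and taking expectations gives $H(\lambda)\le a\,p(\lambda)$ for all $\lambda\ge\lambda_0$. Since $H'=-p$ almost everywhere,
$$H(\lambda_0+ax)\le e^{-x}H(\lambda_0)\le\tfrac32Nae^{-x}\qquad(x\ge0).$$
As $p$ is non-increasing, $a\,p(\lambda+a)\le H(\lambda)$. Taking $x=L+1$, we find
$$\Pr\big[e_\tau>\lambda_0+a(L+2)\big]\le N^{-1}p\big(\lambda_0+a(L+2)\big)\le\tfrac32e^{-L-1}\le\delta/2.$$
Adding the exceptional probability $\delta/8$ from (A.6) completes the proof. ∎

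**Proposition A.6.** *Assume (3.2) and $\eta_{N/2}\le1/(4A)$. Put $\Delta=\mathbb ED_{N/2}$, $\bar G^2=A\phi(w^*)+B$ and $\Lambda=\Delta/(\eta N)+\eta\bar G^2$. Then Algorithm 1 with $\gamma=3$ satisfies $\mathbb E\varepsilon(u_{K,1})\le C\Lambda$.*

*Proof.* Let $a_t=\mathbb E[AF(w_t)+B]$. Then $\mathbb E\beta_t\le a_t+a_{t+1}$, $\mathbb E\|\xi_t\|_*^2\le4a_t$ and $a_t\le\bar G^2+A\,\mathbb E\varepsilon_t$. By (A.4), also $a_{N/2}\le2\bar G^2+A^2\Delta$.

Sum (A.1) with $w=w^*$ over $N/2\le t<2N$. Since the step sizes are non-increasing,
$$\begin{aligned}\sum_t\eta_t\mathbb E\varepsilon_{t+1}&\le\Delta+\eta_{N/2}^2a_{N/2}+2\sum_t\eta_t^2a_{t+1}\\&\le2\Delta+CN\eta^2\bar G^2+\tfrac12\sum_t\eta_t\mathbb E\varepsilon_{t+1}.\end{aligned}$$
It follows that
$$\sum_{N/2<t\le2N}\big(\mathbb E\varepsilon_t+\eta a_t\big)\le CN\Lambda.\tag{A.12}$$

Consider a block of round $k$ with right endpoint $b$, and one of its anchors $s$. Put $Y=\max_{s\le t\le b}D_\Psi(w_s,w_t)$ and $\zeta_t=\eta_t\langle\xi_t,w_s-w_t\rangle$. By (A.1),
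$$Y\le C2^k\eta\varepsilon_s+\sum_{t=s}^{b-1}\eta_t^2\beta_t+\max_{s\le t\le b}\Big|\sum_{l=s}^{t-1}\zeta_l\Big|.$$
In particular, $Y$ is integrable. Davis's martingale inequality bounds the expectation of the last term by
$$C\,\mathbb E\Big(\sum_t\zeta_t^2\Big)^{1/2}\le C\eta\,\mathbb E\Big(Y\sum_t\|\xi_t\|_*^2\Big)^{1/2}\le\tfrac12\mathbb EY+C\eta^2\sum_{t=s}^ba_t .$$
Hence $\mathbb EY\le C2^k\eta\,\mathbb E\varepsilon_s+C\eta^2\sum_{t=s}^ba_t$. Average over anchors and sum over blocks, as in Lemma A.3. Each $a_t$ occurs for at most two blocks, so (A.12) gives $\mathbb EQ_k\le CN\eta\Lambda$.

Now condition on the past at the start of a match between $u$ and $v$. By convexity and (3.2), the variance of $f(u,z)-f(v,z)$ is at most
$$\|u-v\|^2\big(2\bar G^2+A\varepsilon(u)+A\varepsilon(v)\big).$$
The worse contestant can win only if the sampling error in the score difference is at least the true gap. So, with $\theta=\infty$, $X_{k,i}$ is at most half the absolute value of that error.

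Let $y_k=2^{-j}\sum_i\mathbb E\varepsilon(u_{k,i})$. The Cauchy–Schwarz inequality gives
$$y_k-y_{k-1}\le\Big(\frac{2^{-j}\mathbb EQ_k}{n_k}\big(\bar G^2+Ay_{k-1}\big)\Big)^{1/2}\le Cm_k^{-3/2}(\Lambda+y_{k-1}).$$
Here we used $n_k=2^km_k^3$, $\eta\bar G^2\le\Lambda$ and $\eta A\le1$. Finally, $\sum_km_k^{-3/2}\le C$, and $y_0\le C\Lambda$ by (A.12). Therefore
$$\Lambda+y_K\le(\Lambda+y_0)\prod_k\big(1+Cm_k^{-3/2}\big)\le C\Lambda.\qquad∎$$

## B Proofs of Convergence Rates for Convex Objectives

In this appendix and the next, $N$ is the epoch that produces $\hat w_T$. Thus $N$ and $T$ differ by a bounded factor.

*Proof of Theorem 1.* Take $G_t=G$ and $\Delta=D$, so that $E$ always holds. We have $N\eta^2=\mu^2/2$ and $G\rho\le\rho^2/\mu$.

*Step 1: there are few finalists.* By Lemma A.3, $Q_k\le C\rho^2(1+Z_k)$. Round $k$ contributes at most $2^{j+1}$ finalists, and it contributes none unless $Q_k>\rho^22^{j/2}$. The number $M$ of finalists therefore satisfies
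$$\mathbb EM\le1+C\sum_{j\ge0}2^j\exp(-c2^{j/2})\le C.$$
At most three epochs are active at a time, and the sizes of those started before time $T$ sum to at most $2T$. Together with Remark 1, this proves the claims about cost.

*Step 2: some finalist is good.* Sum (A.1) with $w=w^*$ over $N\le t<2N$. Each noise term is at most $2\eta_tG\sqrt{2D}$ in absolute value. By Azuma's inequality, with probability at least $1-\delta/4$,
$$\frac1N\sum_{N<t\le2N}\varepsilon_t\le C\frac{\rho^2}\mu\sqrt{\frac LN}.\tag{B.1}$$

Let $\theta=C_0(\rho^2/\mu)\sqrt{L/N}$, with $C_0$ to be chosen. The flagging rule guarantees that $\sum_i\chi_{k,i}d_{k,i}^2\le\rho^22^{j/2}$. Apply (A.8) with
$$\lambda_k=\frac{\sqrt{n_kL}}{G\rho\,2^{j/4}},$$
and note that (A.6) gives $Q_k\le Cm_k\rho^2L$. By (A.9), with probability at least $1-\delta/4$,
$$\sum_k2^{-j}\sum_i\chi_{k,i}X_{k,i}\le CG\rho\sqrt{\frac LN}\sum_km_k^3\big(2^{-k/2}+2^{-j/4}\big)\le C\frac{\rho^2}\mu\sqrt{\frac LN}.\tag{B.2}$$
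The constants in (B.1) and (B.2) do not depend on $\theta$. Choose $C_0$ larger than their sum.

Suppose that every finalist has error at least $\theta$. Then $h(u_{K,1})=\theta$. In a flagged match both contestants have $h=\theta$, so $X_{k,i}=0$. Now (A.7), (B.1) and (B.2) give $\theta<\theta$, a contradiction. Hence, with probability at least $1-\delta/2$, some finalist has error below $\theta$.

*Step 3: the final returns a good iterate.* The examples used in the final are independent of the finalists. Moreover, $|f(u,z)-f(w^*,z)|\le G\sqrt{2D}$ for $u\in\mathcal W$. The score of $u$ minus the score of $w^*$ has mean $\varepsilon(u)$. By Hoeffding's inequality and a conditional union bound, the probability that it deviates from this mean by more than $y$ for some finalist is at most
$$2\,\mathbb E[M]\exp\big(-Ny^2/(4G^2D)\big).$$
This is at most $\delta/2$ for $y=CG\sqrt{DL/N}$. Thus $\varepsilon(\hat w_T)\le\theta+2y$ with probability at least $1-\delta$. Since $G\sqrt D\le\rho^2/\mu=D/\mu+\mu G^2$, the theorem follows. ∎

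*Proof of Theorem 2.* For $T\ge440$ we have $N\ge8$, and so $\eta_{N/2}\le\mu/2\le1/(4A)$. Apply Proposition A.6 with $\Delta\le D$ and $\eta=\mu/\sqrt{2N}$. ∎

*Proof of Theorem 3.* Part (a) is Proposition A.5 with $G_t=G$ and $\Delta=D$.

For (b), let $r$ be the indicator function of $[0,1]$, $\Psi(w)=w^2/2$, $w_1=1$ and $f(w,z)=zw$. Let $z=-1$ with probability $1/4$, and $z=1$ otherwise. Then $\varepsilon(w)=w/2$. Fix $t\le T$. With probability at least $4^{-\ell}$, the $\min\{\ell,t-1\}$ examples preceding time $t$ all equal $-1$. Each of these steps either increases the iterate by at least $1/\sqrt T$ or ends at $1$. Hence $w_t\ge\ell/\sqrt T$. Conditioning on $\tau=t$ proves the claim. ∎

*Proof of Theorem 4.* Let $\mathbf e_1,\dots,\mathbf e_T$ be the standard basis. For $1\le l\le T$, put
$$b_l=\sqrt{l/T},\qquad a_l=\frac{\mathbf 1\{l\ge T/2\}}{8(T-l+1)},\qquad v_l=\sum_{l'<l}a_{l'}\mathbf e_{l'}-b_l\mathbf e_l .$$
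Then $\|v_l\|_2^2\le2$. Define $q(w)=\max\{0,\langle v_1,w\rangle,\dots,\langle v_T,w\rangle\}$. As its subgradient, choose the maximizing $v_l$ with the smallest index, or $0$ if no $v_l$ attains the maximum.

Let $f(w,z)=zq(w)$ with $z$ uniform on $\{0,1\}$, and let $w_1=0$. Then $\varepsilon=q/2$ on the unit ball. Call a step *active* if $z_t=1$. Inactive steps do not move the iterate. If the $l$-th active step occurs before time $2T$, its step size $\alpha_l$ lies in $[1/\sqrt{2T},1/\sqrt l]$.

We show by induction that, after $J\le T-1$ such steps, the coordinates of the iterate are
$$w(l)=\alpha_lb_l-a_l\sum_{l<l'\le J}\alpha_{l'}\quad(l\le J),\qquad w(l)=0\quad(l>J).$$
For $T/2\le l\le J$, this formula gives
$$w(l)\ge\frac1{2\sqrt T}-\frac18\sqrt{\frac2T}\ge\frac1{4\sqrt T}.$$
For every $l\le J$, it gives $0<w(l)\le1/\sqrt T$. So the point lies in the unit ball, and the projection has no effect. Moreover, $\langle v_i,w\rangle$ equals $\sum_{l\le J}a_lw(l)\ge0$ for all $i>J$, and is strictly smaller for $i\le J$. The next active step therefore uses $v_{J+1}$, which completes the induction.

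Now let $J$ count the active steps among the first $2T-2$. Its distribution is symmetric about $T-1$, with variance $(T-1)/2$. By Chebyshev's inequality, $T-1-2\sqrt T\le J\le T-1$ with probability at least $7/16$. On this event,
$$q(w_{2T-1})\ge\frac1{32\sqrt T}\sum_{T/2\le l\le J}\frac1{T-l+1}\ge\frac{\frac12\log T-C}{32\sqrt T}.$$
Independently, $z_{2T-1}=0$ with probability $1/2$. In that case the left side of (2.2) vanishes at $t=2T-1$, so $T^*=2T-1$. Both events hold with probability at least $7/32>1/5$. ∎

## C Proofs of Convergence Rates for Strongly Convex Objectives

The step sizes satisfy
$$\frac{1-\sigma_F\eta_t}{1+\sigma_r\eta_t}=\frac t{t+2},\qquad\frac{\eta_t}{1+\sigma_r\eta_t}=\frac2{\sigma(t+2)},\qquad\frac1{2\sigma N}\le\eta\le\frac1{\sigma N}.$$
Put $Y_t=t(t+1)D_t$ and $\zeta_t=2\sigma^{-1}(t+1)\langle\xi_t,w^*-w_t\rangle$. Take $w=w^*$ in (A.1), drop the term $\eta_t\varepsilon_{t+1}\ge0$, and multiply by $(t+1)(t+2)/(1+\sigma_r\eta_t)$. This gives
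$$Y_{t+1}\le Y_t+\zeta_t+8\beta_t/\sigma^2.\tag{C.1}$$

*Proof of Theorem 5.* We have $\zeta_t^2\le64G_t^2Y_t/\sigma^2$ and $\beta_t\le G_t^2+G_{t+1}^2$. Fix $\Gamma>0$, and apply Lemma A.2 to (C.1) with $V=64\Gamma/\sigma^2$. With probability at least $1-\delta/3$,
$$\sum_{t\le2N}G_t^2\le\Gamma\quad\Longrightarrow\quad\max_{t\le2N}t(t+1)D_t\le4D_1+C\Gamma L/\sigma^2.\tag{C.2}$$

(a) Take $G_t=G$ and $\Gamma=2NG^2$. By (C.2), the event $E$ has probability at least $1-\delta/3$ for
$$\Delta=C\Big(\frac{D_1}{N^2}+\frac{G^2L}{\sigma^2N}\Big).$$
Proposition A.5, applied with $\delta/3$, gives the claim.

(b) Below, $\widetilde C$ denotes constants that depend only on the quantities listed in the theorem. By (A.4), we may take $G_t^2=2(AM_*+B)+A^2D_t$.

When $\eta_t\le2/A$, (A.3) and (3.2) give $D_{t+1}\le D_t+\widetilde C\eta_t$. There are at most $A/\sigma$ earlier steps, and for these (A.3) and (A.4) give $D_{t+1}\le\widetilde C(1+D_t)$. Thus, on every sample path, $D_t\le\widetilde C\log N$ for all $t\le2N$.

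We can therefore apply (C.2) with $\Gamma=\widetilde CN\log N$. With probability at least $1-\delta/3$,
$$D_t\le\widetilde C\log N\cdot\min\{1,NL/t^2\}\qquad\text{for all }t\le2N.$$
Note that $\sum_{t\ge1}\min\{1,x/t^2\}\le2\sqrt x$ and $L\le10N/\log^2N$. On the same event, it follows that
$$\sum_{t\le2N}G_t^2\le\widetilde C\big(N+\sqrt{NL}\log N\big)\le\widetilde CN,\qquad\max_{N/2\le t\le2N}G_t\le\widetilde C.$$
Apply (C.2) again, now with $\Gamma=\widetilde CN$. The event $E$ with $\Delta=\widetilde CL/N$ and $G=\widetilde C$ then has probability at least $1-2\delta/3$. Proposition A.5, applied with $\delta/3$, finishes the proof. ∎

*Proof of Theorem 6.* By (A.4), $\mathbb E\beta_t\le4\bar G^2+A^2(\mathbb ED_t+\mathbb ED_{t+1})$. Taking expectations in (C.1) gives
$$\mathbb EY_{t+1}\le\mathbb EY_t+\frac{32\bar G^2}{\sigma^2}+\frac{8A^2}{\sigma^2t^2}\big(\mathbb EY_t+\mathbb EY_{t+1}\big).$$
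For $t\ge t_0:=\lceil4A/\sigma\rceil$, the last coefficient is at most $1/2$. Hence $\mathbb EY_{t+1}\le(1+\widetilde C/t^2)\mathbb EY_t+\widetilde C$. Also, (A.3) and (A.4) give $\mathbb EY_t\le\widetilde C$ for $t\le t_0$. Since $\sum_tt^{-2}<\infty$, we obtain $\mathbb EY_t\le\widetilde Ct$, and so $\mathbb ED_{N/2}\le\widetilde C/N$.

The assumption on $T$ gives $\eta_{N/2}\le4/(\sigma N)\le1/(4A)$. Proposition A.6 now applies with $\Lambda\le\widetilde C/N$. ∎

*Proof of Theorem 7.* Let $z\in\{-1,1\}$ have mean $\alpha$ or $-\alpha$. Since $\alpha\le1/2$, the Kullback–Leibler divergence between the two laws of the sample is
$$T\alpha\log\frac{1+\alpha}{1-\alpha}\le3T\alpha^2.$$
By the Bretagnolle–Huber inequality, under one of these laws the estimator fails to have the sign of the mean with probability at least $\frac14e^{-3T\alpha^2}=\delta$. Take $r$ to be the indicator function of $[-1,1]$. For $f(w,z)=-zw$, such an output has error at least $\alpha$. For $f(w,z)=\frac12(w-z)^2$, it has error at least $\alpha^2/2$. ∎
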